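\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\hh}{\mathsf{h}}
\newcommand{\ww}{\mathsf{w}}
\newcommand{\negl}{\mathrm{negl}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dom}{dom}

\title{Private Data Generation from Bounded Gaussian Mixtures:\\
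Nearly Tight Wasserstein Bounds without Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One way to release synthetic data is to fit a Gaussian mixture under differential privacy (DP) and sample from it. Zhou, Zhou, Mirrokni, Epasto, and Cohen-Addad (2025) bounded the Wasserstein error of such a method for well-separated mixtures. We determine how far their sample bound can be improved. For mixtures of $k$ Gaussians in $\R^d$ with means of norm at most $R$ and covariances at most $I$, the number of samples needed for expected error $W_z^z\le\alpha$ under $(\eps,\delta)$-DP is, up to logarithmic factors,
\[
\frac{kR^{2z}}{\alpha^2}+\frac{kd^2}{\alpha^{2/z}}+\frac{k\,(R^z+d^{(z+3)/2})}{\eps\alpha}.
\]
This holds for $z\in[1,2]$, $d\ge C$, $2\le k\le 2^{d/2}$, $R\ge\sqrt d$, $\eps\le1$, $0<\delta\le c\eps/d$, and $\alpha\le cd^{z/2}$, where $c,C$ are absolute constants. The upper bound needs neither separation nor a minimum weight, although its algorithm takes exponential time. The lower bound holds even if the means are $R/4$ apart. Under pure DP the last term becomes $k(dR^z+d^{(z+4)/2})/(\eps\alpha)$, so the two notions of privacy differ by a polynomial factor in the dimension.
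\end{abstract}

\section{Introduction}

A synthetic dataset is meant to serve tasks that are unknown when it is released. It is therefore natural to ask that every Lipschitz loss have nearly the same expectation under the synthetic and the true distribution. Equivalently, the two distributions should be close in Wasserstein distance. For arbitrary distributions this takes exponentially many samples in the dimension, even without privacy. A useful guarantee for embeddings with hundreds of coordinates has to rely on a model of the data.

Zhou et al.~\cite{ZZMEC} use Gaussian mixture models (GMMs) for this purpose. They cluster the embeddings with differential privacy (DP), privately fit a Gaussian to each cluster, and sample from the result. They prove a polynomial sample bound in Wasserstein distance, with no accompanying lower bound. Their analysis raises three questions.
\begin{enumerate}
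\item The means must be far apart so that clustering recovers the components. Does this separation reduce the number of samples that are needed?
\item The bound deteriorates as the smallest weight $w_{\min}$ tends to zero. A light component is hard to learn privately, but it cannot simply be dropped, since its mass might then have to travel a long way. What do light components cost?
\item What is the correct dependence on the dimension, the number of components, and the accuracy?
\end{enumerate}
We answer these questions with upper and lower bounds that match up to logarithmic factors.

\subsection{Problem Definition}

Let $\cG=\cG(k,d,R)$ be the set of mixtures
\[
P=\sum_{i=1}^k w_i\,\cN(\mu_i,\Sigma_i)\quad\text{on }\R^d,\qquad \norm{\mu_i}\le R,\quad 0\preceq\Sigma_i\preceq I .
\]
The parameters $k,d,R$ are known, and we always assume $R\ge\sqrt d$, $z\in[1,2]$, $\eps\in(0,1]$, and $\delta\in[0,1/2]$. The case $\Sigma_i\preceq\sigma^2I$ follows by rescaling. Write $W_z^z(P,Q)$ for the infimum of $\E\norm{X-Y}^z$ over couplings of $P$ and $Q$. We study the minimax risk
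\[
\Risk=\inf_{\hat P}\ \sup_{P\in\cG}\ \E\,W_z^z(P,\hat P),
\]
where the infimum is over $(\eps,\delta)$-DP algorithms that receive $n$ i.i.d.\ samples from $P$ and output a distribution. Privacy must hold for all inputs. The \emph{sample complexity} is the least $n$ for which $\Risk\le\alpha$.

\paragraph{Relation to downstream losses.}
By Kantorovich duality, $W_1(P,\hat P)$ is the largest error in the expectation of a $1$-Lipschitz loss. More generally, $W_z(P,\hat P)$ bounds the error in $(\E|f|^z)^{1/z}$ for every $1$-Lipschitz $f$. For $z=2$ this covers squared losses and $k$-means costs.

\subsection{Our Contributions}

\begin{theorem}[Approximate Privacy; See Theorems~\ref{thm:upper} and~\ref{thm:lower}]\label{thm:main}
There are absolute constants $c,C>0$ such that the following holds. Let $d\ge C$, $2\le k\le2^{d/2}$, $R\ge\sqrt d$, $z\in[1,2]$, $\eps\le1$, $0<\delta\le c\eps/d$, and $\alpha\le cd^{z/2}$. The sample complexity is
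\[
\tilde\Theta\left(\frac{kR^{2z}}{\alpha^2}+\frac{kd^2}{\alpha^{2/z}}+\frac{k\,(R^z+d^{(z+3)/2})}{\eps\alpha}\right).
\]
The upper bound is attained by an exponential-time algorithm that outputs a member of $\cG$. The lower bound holds even if the means are promised to be pairwise at least $R/4$ apart.
\end{theorem}

Thus, in this range, separation saves at most logarithmic factors in the sample size. Replacing every component by a point mass at its mean gives error at most $d^{z/2}$, so the condition on $\alpha$ describes the range in which covariances matter. For Lipschitz losses ($z=1$) the answer is
\[
\tilde\Theta\left(\frac{k(R^2+d^2)}{\alpha^2}+\frac{k(R+d^2)}{\eps\alpha}\right).
\]

\begin{theorem}[Pure Privacy; See Theorems~\ref{thm:upper} and~\ref{thm:lower}]\label{thm:pure}
Under the conditions of Theorem~\ref{thm:main}, but with $\delta=0$, the sample complexity is
\[
\tilde\Theta\left(\frac{kR^{2z}}{\alpha^2}+\frac{kd^2}{\alpha^{2/z}}+\frac{k\,(dR^z+d^{(z+4)/2})}{\eps\alpha}\right).
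\]
\end{theorem}

For example, take $z=\alpha=\eps=1$ and $R=\sqrt d$. Approximate DP needs $\tilde\Theta(kd^2)$ samples and pure DP needs $\tilde\Theta(kd^{5/2})$. In particular, Theorem~\ref{thm:main} cannot be obtained by pure-DP hypothesis selection over a cover.

Table~\ref{tab} compares these bounds with earlier ones. The term $kR^z/(\eps\alpha)$ of \cite{ZZMEC} is optimal. For $z=2$, no bound that is free of $w_{\min}$ can improve their power $d^{5/2}$. On the other hand, $k^2$ and $1/w_{\min}$ can be replaced by $k$, and $d^3/\alpha^{4/z}$ by $d^2/\alpha^{2/z}$.

\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{2.1}
\begin{tabular}{lccc}
\toprule
& Sampling terms & Privacy terms & Needs separation\\
\midrule
\cite[App.~G.4.2]{ZZMEC}, $\alpha<1$
& $\dfrac{k^2R^{2z}}{\alpha^2}+\dfrac{d^3}{w_{\min}\alpha^{4/z}}$
& $\dfrac{kR^z}{\eps\alpha}+\dfrac{d^{5/2}}{w_{\min}\eps\alpha^{2/z}}$ & yes\\
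via total variation \cite{BKSW}
& $\dfrac{kd^2R^{2z}}{\alpha^2}$ & $\dfrac{kd^2R^z}{\eps\alpha}$ & no\\
Theorem~\ref{thm:main} ($\delta>0$)
& $\dfrac{kR^{2z}}{\alpha^2}+\dfrac{kd^2}{\alpha^{2/z}}$
& $\dfrac{k(R^z+d^{(z+3)/2})}{\eps\alpha}$ & no\\
Theorem~\ref{thm:pure} ($\delta=0$)
& $\dfrac{kR^{2z}}{\alpha^2}+\dfrac{kd^2}{\alpha^{2/z}}$
& $\dfrac{k(dR^z+d^{(z+4)/2})}{\eps\alpha}$ & no\\
\bottomrule
\end{tabular}
\caption{Sample bounds for $W_z^z\le\alpha$, omitting logarithms. The first row runs in polynomial time, and there $R$ only bounds the distances between the means. The other rows take exponential time.}\label{tab}
\end{table}

\subsection{Related Works}

\paragraph{DP synthetic data.}
For arbitrary data in a cube, the private $W_1$ error decays like $(\eps n)^{-1/d}$ up to logarithms~\cite{BSV}. Recent work replaces $d$ by an intrinsic dimension of the data or of a generator~\cite{MTZ,ZAYA}. These results do not give polynomial sample bounds for full-dimensional Gaussians.

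\paragraph{DP Gaussian mixtures.}
Kamath et al.~\cite{KSSU} learn separated mixtures by private clustering. Without separation, most work concerns total variation distance~\cite{BKSW,AAL,AMN,AAB}. For bounded parameters, Bun et al.~\cite{BKSW} reach total variation $\beta$ with $\tilde O(kd^2/\beta^2+kd^2/(\eps\beta))$ samples. Taking $\beta\approx\alpha/R^z$ gives the second row of Table~\ref{tab}. A separate literature measures the Wasserstein distance between \emph{mixing} distributions, where the exponent of the rate depends on $k$~\cite{DWYZ,Mix26}. Our loss is the distance between the data distributions.

\paragraph{Robustness and sketching.}
Scoring a candidate by the number of records that must be changed to justify it is the basis of the robustness-to-privacy reductions of~\cite{HKMN,AUZ}. Ashtiani, Majid, and Narayanan~\cite{AMN} combined this idea with sample compression~\cite{ABH} and with composition over components. Nikolov~\cite{Nik} applied a random projection before a pure-DP mechanism for query release. We build on these ideas. Compression determines the dimension of our projections, and we compose over projections while treating all components at once.

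\paragraph{Selection and reweighting.}
Our density selection step is a tournament in the style of~\cite{BBS,BKSW}. It uses the test statistic of Suresh~\cite{Sur}, clipped as in Canonne et al.~\cite{CKMSU}. Our last step is related to an observation of Koehler, Lee, and Vuong~\cite{KLV}: a mixture of $k$ well-concentrated distributions has only about $k$ slowly mixing directions.

\paragraph{Lower bounds.}
Fingerprinting bounds for a single covariance matrix, including the threshold $d^{3/2}/\eps$, are due to~\cite{KMS,Nar,PH}. We need a Bayesian version inside a mixture, which we derive by the score attack~\cite{CWZ}. Lower bounds for mixtures in total variation appear in~\cite{ASZ,AMN}. Our pure-DP bounds use the packing method~\cite{HT}.

\subsection{Preliminaries}

The standard tools that we use are stated in Appendix~\ref{apx:prelim}.

\paragraph{Notation.}
We parameterize a Gaussian by $\theta=(\mu,S)$, where $S=\Sigma^{1/2}$, and write $N_\theta=\cN(\mu,S^2)$ and $\norm\theta^2=\norm\mu^2+\norm S_F^2$. The set $\Theta$ of parameters with $\norm\mu\le R$ and $0\preceq S\preceq I$ lies in a Euclidean space of dimension $D=d+d(d+1)/2$ and has diameter at most $3R$. For a finite measure $\nu$ we write $|\nu|$ for its mass and $\bar\nu=\nu/|\nu|$. The letters $c,C$ denote positive absolute constants that may change between uses. The notation $\tilde O,\tilde\Theta$ hides powers of the logarithms of the parameters, including $\log(1/\delta)$ when $\delta>0$.

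\section{Overview of Techniques}

\begin{algorithm}[h]
\caption{Private mixture estimation in Wasserstein distance}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} records $x_1,\dots,x_n$; parameters $k,R,z,\eps,\delta$
\State Add negligible Gaussian noise to each record and split the records into three parts
\State $\cL\gets$ a private list of $\tilde O(k)$ candidate components, from part 1 \Comment{Theorem~\ref{thm:list}}
\State $Q\gets$ a private density estimate in a finite cover $\cH\subset\cG$, from part 2 \Comment{Lemma~\ref{lem:select}}
\State Assign each record $x$ of part 3 to a Gaussian $J(x)$ from $Q$ or $\cL$ \Comment{Equation~\eqref{eq:J}}
\State Weight these Gaussians by a noisy histogram of the assignments
\State \textbf{return} the member of $\cH$ nearest in $W_z$ to the resulting mixture
\end{algorithmic}
\end{algorithm}

\subsection{Finding the Components}

The exponential mechanism over all $kd^2$ parameters may overlook about $kd^2/\eps$ records. Even if their means were known, transporting each of them could cost $d^{z/2}$. To do better, we need partial information about components that are too light to be learned accurately. For each dyadic $1\le u\le\sqrt d$, we find $k$ candidates such that all but $\tilde O(kd^2/(u\eps))$ records come from a component within distance $\tilde O(u)$ of a candidate. Summing $u^z\cdot kd^2/(u\eps n)$ over $u$ gives the exponent $(z+3)/2$.

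\paragraph{Sketches.}
Any $m\approx d^2/u^2$ samples of a component determine its parameter up to distance $\tilde O(u)$. There are at most $n^m$ subsets of that size, so a random projection to $\tilde O(m)$ dimensions preserves the distances between all the resulting estimates. We run the exponential mechanism on $T\approx u^2$ independent projections. By advanced composition, each run overlooks only $\tilde O(km\sqrt T/\eps)=\tilde O(kd^2/(u\eps))$ records.

\paragraph{Doing without separation.}
The true clustering need not be identifiable. We show instead that any two labelings of the records by Gaussians that pass a family of Lipschitz tests give nearby Gaussians to almost every record. One extra projection, shared by all runs, tells us which pieces of different sketches belong together.

\subsection{From Densities to Transport}

A density estimate $Q$ has errors in $kd^2$ parameters, but only about $k$ of these errors move mass over long distances. We remove them by assigning fresh samples to the components of $Q$ according to their posterior probabilities and re-estimating the weights. Talagrand's inequality bounds what remains, with no dependence on $R$. When the posterior choice is far from the candidate suggested by the list, we use that candidate instead.

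\subsection{Hard Instances}

Half of the coordinates record the identity of the component, and the other half carry an unknown covariance. We give $k-1$ components about $d^{3/2}/\eps$ samples each. No private algorithm can estimate them to distance $o(\sqrt d)$. Their total weight is about $kd^{3/2}/(\eps n)$, which gives the exponent $(z+3)/2$ again. Under pure DP the same failure occurs with about $d^2/\eps$ samples each.

\section{Limitations \& Future Works}

\paragraph{Running time.}
Algorithm~\ref{alg} identifies the statistical limit and is not practical. We do not know whether its sample bound can be attained in polynomial time, even for separated mixtures.

\paragraph{Other regimes.}
We do not claim matching bounds outside the range of Theorem~\ref{thm:main}, and we have not optimized logarithmic factors. We assume that the data come exactly from a mixture in $\cG$. Our lower bounds use full covariance matrices; the diagonal model used in the experiments of~\cite{ZZMEC} has fewer parameters and needs its own analysis.

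\section{Conclusion}

For bounded Gaussian mixtures in the range of Theorem~\ref{thm:main}, we have determined the private sample complexity in Wasserstein distance up to logarithmic factors. It is linear in the number of components and is unaffected by separation. Light components determine the power of the dimension in the cost of privacy, and they cause a polynomial gap between pure and approximate DP.

\appendix

\section{Deferred Preliminaries}\label{apx:prelim}

\paragraph{Conventions for the upper bound.}
Any two members of $\cG$ are within $W_2$ distance $3R$ (Lemma~\ref{lem:geometry}), so Theorem~\ref{thm:upper} is trivial if $\eps n<3k$. In its proof we assume $\eps n\ge3k$. Put $M=2ndR$. Let $L=\log(M/\delta)$ if $\delta>0$, and $L=\log M$ if $\delta=0$. A quantity is \emph{negligible}, written $\negl$, if it is at most $M^{-K}$, where $K$ can be made any constant by enlarging the constants in the algorithm. An event holds \emph{with high probability} if it fails with negligible probability. Ties are broken in a fixed order.

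\subsection{Differential Privacy}

An algorithm $\mathcal A$ is $(\eps,\delta)$-DP if $\Pr[\mathcal A(x)\in U]\le e^\eps\Pr[\mathcal A(x')\in U]+\delta$ for all events $U$ and all datasets $x,x'$ that differ in one record. Pure DP, or $\eps$-DP, is the case $\delta=0$.

\begin{theorem}[\cite{MT,DR,BNS}]\label{thm:dp}
\leavevmode
\begin{enumerate}[(i)]
\item (Exponential mechanism.) Suppose each element of a finite set $\cY$ has a score that changes by at most $\Delta$ when one record changes. There is an $\eps$-DP mechanism whose output has score within $2\Delta(\log|\cY|+t)/\eps$ of the maximum with probability at least $1-e^{-t}$.
\item (Composition.) Privacy parameters add under composition. Moreover, a composition of $T$ mechanisms that are each $\eps_0$-DP is $(\eps_0\sqrt{2T\log(1/\delta)}+T\eps_0(e^{\eps_0}-1),\delta)$-DP.
\item (Histograms.) Adding Laplace noise of scale $2/\eps$ to each count of a histogram is $\eps$-DP. For $\delta>0$ and any countable set of bins, there is an $(\eps,\delta)$-DP \emph{stable histogram} that releases only nonempty bins and, with probability $1-\beta$, releases every bin with at least $C\log(n/(\beta\delta))/\eps$ records.
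\end{enumerate}
\end{theorem}

\subsection{Gaussian and Matrix Inequalities}

\begin{theorem}\label{thm:gauss}
Let $N=\cN(\mu,\Sigma)$ with $\Sigma\preceq I$.
\begin{enumerate}[(i)]
\item \cite{BLM} If $f$ is $1$-Lipschitz and $X\sim N$, then $\Pr[f(X)>\E f(X)+t]\le e^{-t^2/2}$ for $t\ge0$.
\item \cite{Tal} Every distribution $\nu$ satisfies $W_2^2(\nu,N)\le2\KL(\nu\|N)\le2\chi^2(\nu\|N)$.
\item \cite{BLM} If $A$ has $b$ rows and i.i.d.\ $\cN(0,1/b)$ entries, then each fixed vector $v$ satisfies $\frac12\norm v\le\norm{Av}\le2\norm v$ with probability at least $1-2e^{-cb}$.
\item \cite{AY} With $|X|=(X^\top X)^{1/2}$, matrices of the same shape satisfy $\norm{\,|X|-|Y|\,}_F\le\sqrt2\norm{X-Y}_F$.
\item \cite{DMR} For $\Sigma_1,\Sigma_2\succ0$, we have $\TV(\cN(0,\Sigma_1),\cN(0,\Sigma_2))\ge\frac1{100}\min\{1,\norm{\Sigma_1^{-1/2}\Sigma_2\Sigma_1^{-1/2}-I}_F\}$.
\end{enumerate}
\end{theorem}

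We also use the joint convexity of $W_z^z$ in its two arguments.

\section{Wasserstein Distance between Gaussians}

Above a constant scale, the Euclidean distance on $\Theta$ is comparable to the Wasserstein distance. No lower bound on the covariances is needed.

\begin{lemma}\label{lem:geometry}
For $\theta,\theta'\in\Theta$ we have $W_2(N_\theta,N_{\theta'})\le\norm{\theta-\theta'}$. Moreover, every coupling $(X,Y)$ of $N_\theta$ and $N_{\theta'}$ satisfies
\[
\Pr\big[\norm{X-Y}\ge\norm{\theta-\theta'}/30-4\big]\ge1/2 .
\]
In particular, $\norm{\theta-\theta'}\le60\,W_1(N_\theta,N_{\theta'})+120$.
\end{lemma}

\begin{proof}
For the first claim, couple $\mu+Sg$ with $\mu'+S'g$, where $g\sim\cN(0,I)$.

For the second, put $b=\norm{\mu-\mu'}$, $S_\pm=S\pm S'$, and $r=\norm{S_-}_F$. Chebyshev's inequality in the direction $\mu-\mu'$ shows that $\norm{X-Y}\ge b-4$ with probability at least $1/2$.

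Now work in an eigenbasis of $S_+$, with eigenvalues $s_i\ge0$. If $s_i=0$, then row $i$ of $S$ and of $S'$ vanishes. Define a symmetric matrix by $A_{ij}=2(S_-)_{ij}/(s_i+s_j)$, with $0/0=0$. Then
\[
AS_++S_+A=2S_-,\qquad \norm{AS_+}_F\le2r .
\]
An eigenvector $v$ of $A$ with eigenvalue $a\ne0$ lies in the range of $S_+$ and satisfies $a\,v^\top S_+v=v^\top S_-v$. Hence $\norm A_{\rm op}\le1$ and $\norm{AS_-}_F\le r$. It follows that $\norm{AS}_F,\norm{AS'}_F\le3r/2$. Since $S^2-S'^2=(S_+S_-+S_-S_+)/2$, we also have $\Tr A(S^2-S'^2)=r^2$.

Let $X_0=X-\mu$ and $Y_0=Y-\mu'$. The variance of $X_0^\top AX_0$ is $2\norm{SAS}_F^2\le9r^2/2$, and $\E\norm{AX_0}^2\le9r^2/4$. So each of the events $|X_0^\top AX_0-\Tr AS^2|>6r$ and $\norm{AX_0}>5r$ has probability at most $1/8$. The same holds for $Y_0$. With probability at least $1/2$, therefore,
\[
r^2-12r\le X_0^\top AX_0-Y_0^\top AY_0=\langle X_0-Y_0,A(X_0+Y_0)\rangle\le10r\norm{X_0-Y_0},
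\]
and so $\norm{X-Y}\ge(r-12)/10-b$. The larger of our two bounds is at least
\[
\tfrac23(b-4)+\tfrac13\big((r-12)/10-b\big)\ge(b+r)/30-4\ge\norm{\theta-\theta'}/30-4.\qedhere
\]
\end{proof}

\paragraph{Lipschitz tests.}
For each pair $\theta\ne\theta'$ choose a $1$-Lipschitz $f$ with $\E_{N_{\theta'}}f-\E_{N_\theta}f=W_1(N_\theta,N_{\theta'})$. Put $f_{\theta\theta'}=f-\E_{N_\theta}f$ and $f_{\theta'\theta}=\E_{N_{\theta'}}f-f$, and let $f_{\theta\theta}=0$. The sum $f_{\theta\theta'}+f_{\theta'\theta}$ is the constant $W_1(N_\theta,N_{\theta'})$. Lemma~\ref{lem:geometry} and Theorem~\ref{thm:gauss}(i) give the following, for $t\ge1$:
\begin{align}
&f_{\theta\theta'}(x)\le t\ \text{ and }\ f_{\theta'\theta}(x)\le t\ \text{ at some point }x\quad\Longrightarrow\quad\norm{\theta-\theta'}\le240t,\label{eq:test}\\
&\Pr_{X\sim N_\vartheta}\big[f_{\theta\theta'}(X)>\norm{\vartheta-\theta}+t\big]\le e^{-t^2/2}\qquad\text{for every }\vartheta\in\Theta.\label{eq:tail}
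\end{align}

The next tail bound is strong enough for a union bound over all subsamples.

\begin{lemma}\label{lem:compress}
Let $F(x_1,\dots,x_m)=(\bar x,\hat\Sigma^{1/2})$, where $\bar x$ is the sample mean and $\hat\Sigma=\frac1m\sum_a(x_a-\bar x)(x_a-\bar x)^\top$. For $m$ i.i.d.\ samples from $N_\theta$ with $\theta\in\Theta$, and $t\ge0$,
\[
\Pr\big[\norm{F-\theta}>3d/\sqrt m+t\big]\le e^{-mt^2/8}.
\]
\end{lemma}

\begin{proof}
Write $x_a=\mu+Sg_a$ with standard Gaussian $g_a$. Let $G$ have rows $g_a$, let $\Pi$ be the centering projection on $\R^m$, and put $Y=|\Pi G|/\sqrt m$. Then $\hat\Sigma^{1/2}=|YS|$. By Theorem~\ref{thm:gauss}(iv),
\[
\norm{F-\theta}\le\Phi(G):=\big(\norm{\bar g}^2+2\norm{Y-I}_F^2\big)^{1/2}.
\]
The same inequality shows that $\Phi$ is $(2/\sqrt m)$-Lipschitz. Also $\E\norm{Y-I}_F^2\le\E\norm{Y^2-I}_F^2\le d(d+1)/m$, so $\E\Phi\le3d/\sqrt m$. Now apply Theorem~\ref{thm:gauss}(i).
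\end{proof}

\section{Private Component Estimation}

The goal of this section is the following theorem. From now on $B=C\sqrt L$ for a sufficiently large $C$.

\begin{theorem}\label{thm:list}
There is an $(\eps,\delta)$-DP algorithm that outputs a nonempty list $\cL\subset\Theta$ of size $O(kL)$ with the following guarantee. Given $n$ samples from $\sum_iw_iN_{\theta_i}\in\cG$, with high probability the distances $e_i=\min_{\theta\in\cL}\norm{\theta_i-\theta}$ satisfy
\[
\eta:=\sum_{i:\,e_i>B}w_ie_i^z\le\tilde O\Big(\frac{k\Lambda}{\eps n}\Big),\qquad
\Lambda:=\begin{cases}R^z+d^{(z+3)/2}&\text{if }\delta>0,\\ dR^z+d^{(z+4)/2}&\text{if }\delta=0.\end{cases}
\]
\end{theorem}

\subsection{Private Sketches of a Labeling}

Fix integers $1\le m\le D'\le M^2$, a radius $\rho\ge1$, and a map $F:(\R^d)^m\to\R^{D'}$. Fix also a finite set $\Gamma\subset\R^{D'}$ of vectors of norm at most $M$, with $\log|\Gamma|=O(D'L)$. A \emph{labeling} is a map $\lambda$ from a subset $\dom\lambda\subseteq[n]$ to $\Gamma$ that takes at most $k$ values. For $U\subseteq[n]$, let $x_U$ be the records indexed by $U$.

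\begin{definition}
A \emph{rule} declares some labelings \emph{admissible} for each dataset $x$, subject to two conditions.
\begin{enumerate}[label=(R\arabic*)]
\item The empty labeling is admissible, and so is every restriction of an admissible labeling. Whether $\lambda$ is admissible depends on $x$ only through $x_{\dom\lambda}$.
\item If an admissible labeling equals $\theta$ on a set $U$ of size $m$, then $\norm{F(x_U)-\theta}\le\rho$.
\end{enumerate}
An admissible labeling $\lambda^*$ with domain $[n]$ is \emph{$s$-rigid} if every admissible $\lambda$ satisfies $\norm{\lambda(a)-\lambda^*(a)}\le\rho$ for all but $s$ indices $a\in\dom\lambda$.
\end{definition}

\begin{lemma}\label{lem:sketch}
For every rule and every $s$, there is an $(\eps,\delta)$-DP algorithm that outputs between $1$ and $k$ points of $\Gamma$ with the following guarantee. If $\lambda^*$ is $s$-rigid for the input, then with high probability $\lambda^*(a)$ is within $360\rho$ of an output point for all but
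\[
4s+\tilde O\big(k\sqrt{mD'}/\eps\big)\quad(\delta>0),\qquad\qquad 4s+\tilde O\big(kD'/\eps\big)\quad(\delta=0)
\]
indices $a\in[n]$.
\end{lemma}

\begin{proof}
Let $b=\lceil CmL\rceil$ and $T=\lceil D'/m\rceil$. Draw independent $b\times D'$ matrices $A_0,A_1,\dots,A_T$ with i.i.d.\ $\cN(0,1/b)$ entries. For $t\in[T]$, put $G_tv=(A_0v,A_tv)$. Let $\eps_0=\eps/(4\sqrt{TL})$ if $\delta>0$, and $\eps_0=\eps/T$ if $\delta=0$.

Call a set $V$ \emph{preserved} if $\frac12\norm{v-v'}\le\norm{A_t(v-v')}\le2\norm{v-v'}$ for all $v,v'\in V$ and all $0\le t\le T$. On such a set, $G_t$ expands distances by a factor of at most $3$. Call two multisets of size $n$ \emph{$(r,g)$-matched} if all but $g$ elements of each can be paired off at distance at most $r$.

\underline{The algorithm.}
Let $\cY_t$ consist of the multisets of $n$ points, at most $k$ of them distinct, from a fixed maximal $\rho$-separated subset of $G_t\Gamma$. An admissible $\lambda$ is a \emph{witness} for $y\in\cY_t$ if:
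\begin{enumerate}[(a)]
\item whenever $\lambda$ equals $\theta$ on a set $U$ of size $m$, we have $\norm{G_t(F(x_U)-\theta)}\le3\rho$; and
\item there is an injection from $\dom\lambda$ into the multiset $y$ that sends each $a$ to an element within $\rho$ of $G_t\lambda(a)$.
\end{enumerate}
The score of $y$ is the largest size of the domain of a witness. For each $t\in[T]$, select $y_t$ by the exponential mechanism with parameter $\eps_0$. Put
\[
g=s+km+CkbL/\eps_0 .
\]
Choose any labeling $\hat\lambda$ with domain $[n]$ whose range is preserved and such that, for every $t\in[T]$, the multiset $G_t\hat\lambda=\{G_t\hat\lambda(a):a\in[n]\}$ is $(10\rho,g)$-matched with $y_t$. We do not require $\hat\lambda$ to be admissible. Output its range, or an arbitrary point of $\Gamma$ if there is no such $\hat\lambda$.

\underline{Privacy.}
Fix the matrices. If record $a$ changes, then by (R1) removing $a$ from the domain of a witness gives a witness for the new dataset. So scores change by at most $1$. By Theorem~\ref{thm:dp}(ii), the tuple $(y_1,\dots,y_T)$ is $(\eps,\delta)$-DP. The choice of $\hat\lambda$ is post-processing.

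\underline{Good events.}
With high probability, the following three statements hold.
\begin{enumerate}[label=(E\arabic*)]
\item The set $V=\{F(x_U):|U|=m\}\cup\operatorname{range}\lambda^*$ is preserved. This follows from Theorem~\ref{thm:gauss}(iii), since $V$ does not depend on the matrices and $|V|\le n^m+k$.
\item For all $v,v'\in\Gamma$, more than $T/2$ indices $t\in[T]$ satisfy $\norm{A_t(v-v')}\ge\frac12\norm{v-v'}$. Indeed, a fixed pair fails with probability at most $2^T(2e^{-cb})^{T/2}$, and $bT\ge CD'L$.
\item Each $y_t$ has score within $CkbL/\eps_0$ of the maximum. Indeed, $\norm{G_t}_F\le M^{O(1)}$ with high probability, and then $\log|\cY_t|=O(kbL)$ by a volume bound.
\end{enumerate}

\underline{Each sketch is accurate.}
By (R2) and (E1), $\lambda^*$ satisfies (a). It is thus a witness for the rounding of $G_t\lambda^*$, and the maximum score is $n$. By (E3), $y_t$ has a witness $\lambda$ defined on all but $CkbL/\eps_0$ indices.

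Discard the at most $s$ indices with $\norm{\lambda(a)-\lambda^*(a)}>\rho$. Discard also the at most $km$ indices whose label is used fewer than $m$ times by $\lambda$. For a remaining index $a$, choose a set $U$ of size $m$ on which $\lambda$ equals $\lambda(a)$. By (R2), $\norm{F(x_U)-\lambda^*(a)}\le2\rho$. Both points lie in $V$, so $\norm{G_t(F(x_U)-\lambda^*(a))}\le6\rho$. By (a) and (b), $G_t\lambda^*(a)$ is within $10\rho$ of the element of $y_t$ assigned to $a$. Hence $G_t\lambda^*$ and $y_t$ are $(10\rho,g)$-matched. In particular $\lambda^*$ is a valid choice for $\hat\lambda$, so the algorithm finds one.

\underline{The sketches fit together.}
For every $t$, the multisets $G_t\lambda^*$ and $G_t\hat\lambda$ are $(20\rho,2g)$-matched. By averaging, all but $4g$ indices $a$ are matched for at least $T/2$ values of $t$. Fix such an $a$. For each of these $t$ there is an output point $\theta^{(t)}$ with
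\[
\norm{G_t(\lambda^*(a)-\theta^{(t)})}\le20\rho .
\]
Let $\theta$ be one of the points $\theta^{(t)}$. Since every $G_t$ contains $A_0$, we have $\norm{A_0(\theta^{(t)}-\theta)}\le40\rho$. The output set is preserved, so $\norm{\theta^{(t)}-\theta}\le80\rho$ and $\norm{A_t(\theta^{(t)}-\theta)}\le160\rho$. Therefore $\norm{A_t(\lambda^*(a)-\theta)}\le180\rho$ for at least $T/2$ values of $t$. By (E2), $\norm{\lambda^*(a)-\theta}\le360\rho$. Substituting $b$, $T$, and $\eps_0$ in $4g$ gives the stated counts.
\end{proof}

\subsection{Candidates at Every Scale}

Let $i(a)$ be the component that generated $x_a$. In this subsection we condition on these indices. A list \emph{misses} record $a$ \emph{at radius} $r$ if it has no point within distance $r$ of $\theta_{i(a)}$.

\begin{lemma}\label{lem:cov}
For $1\le u\le\sqrt d$, there is an $(\eps,\delta)$-DP list of at most $k$ points of $\Theta$ that, with high probability, misses $\tilde O(kd^2/(u\eps))$ records at radius $Bu$ if $\delta>0$, and $\tilde O(kd^2/\eps)$ records if $\delta=0$.
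\end{lemma}

\begin{proof}
Take $D'=D$ and $m=\lceil D/u^2\rceil$. Let $\Gamma$ be a maximal $1$-separated subset of $\Theta$, and let $F$ be as in Lemma~\ref{lem:compress}. Put $r=C(d/\sqrt m+\sqrt L)$ and $s_0=\lceil CkmL\rceil$. Declare $\lambda$ admissible if:
\begin{enumerate}[(i)]
\item $\norm{F(x_U)-\theta}\le r$ whenever $\lambda$ equals $\theta$ on a set $U$ of size $m$; and
\item for every $K\subseteq\Gamma$ with $|K|\le k$, at most $s_0$ indices $a\in\dom\lambda$ have $f_{\lambda(a)\theta'}(x_a)>r$ for some $\theta'\in K$.
\end{enumerate}
This is a rule with $\rho=240r$. Let $\lambda^*(a)$ be the point of $\Gamma$ nearest to $\theta_{i(a)}$.

By Lemma~\ref{lem:compress} and a union bound over at most $n^m$ subsets, $\lambda^*$ satisfies (i) on all sets $U$ drawn from a single component, with high probability. Several components may, however, be rounded to the same $\theta=(\mu,S)$. To treat a general $U$ with label $\theta$, write $x_a=\mu_{i(a)}+S_{i(a)}g_a$ and $x_a'=\mu+Sg_a$. The $x'_a$ are i.i.d.\ from $N_\theta$, so Lemma~\ref{lem:compress} applies to $x'_U$. By Theorem~\ref{thm:gauss}(iv), $\norm{F(x_U)-F(x'_U)}\le\sqrt{2/m}\,\norm{x_U-x'_U}_F$. Since $\norm{\theta_{i(a)}-\theta}\le1$, the quantity $\norm{x_U-x'_U}_F$ has mean at most $\sqrt m$ and is $1$-Lipschitz in $(g_a)$. So it exceeds $(1+t)\sqrt m$ with probability at most $e^{-mt^2/2}$. The same union bound, with $t=C\sqrt L$, gives (i) for all $U$.

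For (ii), fix $K$. By \eqref{eq:tail}, each index is counted independently with probability at most $ke^{-(r-1)^2/2}\le e^{-r^2/4}/n$. So more than $s_0$ indices are counted with probability at most $e^{-s_0r^2/4}\le e^{-Ckd^2L}$. There are $e^{O(kd^2L)}$ choices of $K$, so (ii) holds with high probability.

Now let $\lambda$ be any admissible labeling. Apply (ii) to $\lambda$ with $K=\operatorname{range}\lambda^*$, and to $\lambda^*$ with $K=\operatorname{range}\lambda$. For all but $2s_0$ indices $a\in\dom\lambda$, both $f_{\lambda(a)\lambda^*(a)}(x_a)$ and $f_{\lambda^*(a)\lambda(a)}(x_a)$ are at most $r$. By \eqref{eq:test}, $\lambda^*$ is $2s_0$-rigid. Lemma~\ref{lem:sketch} completes the proof, because $m=O(d^2/u^2)$ and $360\rho+1\le Bu$.
\end{proof}

Lighter components will be represented by their means alone. With high probability, every record is within $r_0=C\sqrt{dL}$ of the mean of its component.

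\begin{lemma}\label{lem:mean}
There is an $(\eps,\delta)$-DP list of at most $k$ points of $\Theta$ that, with high probability, misses $\tilde O(k\sqrt d/\eps)$ records at radius $B\sqrt d$ if $\delta>0$, and $\tilde O(kd/\eps)$ records if $\delta=0$.
\end{lemma}

\begin{proof}
Take $D'=d$, $m=1$, and $F(x)=x$. Let $\Gamma$ be a maximal $1$-separated subset of the ball of radius $R$. Declare $\lambda$ admissible if $\norm{x_a-\lambda(a)}\le r_0+1$ on its domain, and put $\rho=2r_0+2$. The labeling by rounded true means is $0$-rigid. Apply Lemma~\ref{lem:sketch} and replace each output $\mu$ by $(\mu,0)$. This adds at most $\sqrt d$ to the distances.
\end{proof}

\begin{lemma}\label{lem:hash}
For $\delta>0$, there is an $(\eps,\delta)$-DP list of at most $k$ points of $\Theta$ that, with high probability, misses $\tilde O(k/\eps)$ records at radius $Bd$.
\end{lemma}

\begin{proof}
We use the random ball partition of~\cite{CCGGP}. Ignore records of norm greater than $R+r_0$. Put $r=8\sqrt d\,r_0$, and draw $\xi_1,\xi_2,\dots$ independently and uniformly from the ball of radius $R+r_0+r$. Let $h(x)$ be the first $\xi_j$ within distance $r$ of $x$. Then $\Pr[h(x)\ne h(x')]$ is the volume of the symmetric difference of the two $r$-balls divided by the volume of their union. This is at most $2\sqrt d\,\norm{x-x'}/r$, because the ratio of the volumes of the unit balls in dimensions $d-1$ and $d$ is at most $\sqrt d$.

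By Markov's inequality, with probability at least $1/2$, half or more of the records of component $i$ fall in the bin $h(\mu_i)$. Run stable histograms on $CL$ independent partitions, dividing the privacy budget equally. With high probability, for every component with at least $CL^2/\eps$ records, some run releases $h(\mu_i)$.

Every released point is within $r+r_0$ of a true mean. So a maximal subset of the released points with pairwise distances greater than $2(r+r_0)$ has at most $k$ elements. It has a point within $O(r)=O(d\sqrt L)$ of the mean of each component above. Keep at most $k$ points of this subset, project them onto the ball of radius $R$, and append $S=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:list}]
Let $\cL$ be the union of the lists from Lemma~\ref{lem:cov} for all powers of two $1\le u\le\sqrt d$, from Lemma~\ref{lem:mean}, and, if $\delta>0$, from Lemma~\ref{lem:hash}. Divide the privacy budget equally among these $O(L)$ calls.

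By a Chernoff bound, with high probability every component with $w_i\ge CL/n$ has at least $w_in/2$ records. Then any set of components with $N$ records in total has weight at most $(2N+CkL)/n$. For $\delta>0$, group the components according to whether $e_i$ lies in $(Bu,2Bu]$, in $(B\sqrt d,Bd]$, or in $(Bd,3R]$. This gives
\[
\eta\le\tilde O\Big(\frac k{\eps n}\Big)\Big(\sum_u u^z\cdot\frac{d^2}u+d^z\cdot\sqrt d+R^z\Big)=\tilde O\Big(\frac{k(d^{(z+3)/2}+R^z)}{\eps n}\Big),
\]
where we used $1\le z\le2$. For $\delta=0$, the intervals $(Bu,2Bu]$ and $(B\sqrt d,3R]$ give $\eta\le\tilde O(k/(\eps n))\,(\sum_uu^zd^2+dR^z)$.
\end{proof}

\section{Theoretical Analysis}

\begin{theorem}\label{thm:upper}
For all $k,d,n\ge1$, $R\ge\sqrt d$, $z\in[1,2]$, $\eps\in(0,1]$, and $\delta\in[0,1/2]$, there is an $(\eps,\delta)$-DP algorithm that outputs $\hat P\in\cG$ such that, for every $P\in\cG$,
\[
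\E\,W_z^z(P,\hat P)\le\tilde O\left(R^z\sqrt{\frac kn}+\Big(\frac{kd^2}n\Big)^{z/2}+\frac{k\Lambda}{\eps n}\right),
\]
where $\Lambda$ is as in Theorem~\ref{thm:list}.
\end{theorem}

We prove this for Algorithm~\ref{alg}. To simplify notation, each of the three parts of the data has $n$ records, which affects only constants.

\paragraph{Reduction to a finite class.}
The algorithm first replaces each record $x$ by $\sqrt{1-\tau^2}\,x+\tau g$, with independent $g\sim\cN(0,I)$ and $\tau=M^{-C}$. The new distribution is in $\cG$, is within $W_2$ distance $3\tau R$ of $P$, and has covariances at least $\tau^2I$. Take nets of mesh $M^{-C'}$ for the weights and parameters of such mixtures, with $C'$ large compared to $C$. This gives a set $\cH\subset\cG$ of mixtures with positive densities such that $\log|\cH|=O(kd^2L)$. Some member of $\cH$ is within negligible distance of the new distribution, both in total variation and in $W_2$. The output is in $\cH$, so the loss never exceeds $(3R)^z$. At negligible cost, we may therefore assume $P\in\cH$ and ignore events of negligible probability.

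\subsection{Selecting a Density}

Put $\kappa=\eps/3$. For $P,Q\in\cH$ with densities $p,q$, define
\[
v=\frac{p-q}{p+q},\qquad \hh(P,Q)=\int\min\{v^2,\kappa|v|\}\,(p+q).
\]

\begin{lemma}\label{lem:select}
There is an $\eps$-DP algorithm that, given $n$ samples from $P\in\cH$, outputs $Q\in\cH$ such that $\hh(P,Q)=O(kd^2L/n)$ with high probability.
\end{lemma}

\begin{proof}
Let $\psi_{PQ}$ be $v$ clipped to $[-\kappa,\kappa]$. For every pair in $\cH$, define
\[
Z_{PQ}=\sum_{a=1}^n\psi_{PQ}(x_a)-\frac n2\int\psi_{PQ}\,(p+q)=-Z_{QP}.
\]
Under $P$, this statistic has mean $n\hh(P,Q)/2$ and variance at most $n\hh(P,Q)$. By Bernstein's inequality and a union bound, with high probability $Z_{PQ}\ge n\hh(P,Q)/4-\ell$ for all $Q\in\cH$, where $\ell=Ckd^2L$.

Give $Q$ the score $\min_{Q'\in\cH}Z_{QQ'}$, which has sensitivity $2\kappa$. The score of $P$ is at least $-\ell$. The score of $Q$ is at most $Z_{QP}\le\ell-n\hh(P,Q)/4$. The exponential mechanism loses $O(\kappa\ell/\eps)=O(\ell)$ in score with high probability, which proves the claim.
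\end{proof}

\subsection{Assigning Records to Gaussians}

Fix the list $\cL$ and the estimate $Q=\sum_j\hat w_jN_{\vartheta_j}$. Let $p_i$ and $q_j$ be the densities of $N_{\theta_i}$ and $N_{\vartheta_j}$. Given a point $x$, draw $j$ with probability $\hat w_jq_j(x)/q(x)$, and define
\begin{equation}\label{eq:J}
\phi(x)=\operatorname*{argmin}_{\theta\in\cL}\ \max_{\theta'\in\cL}f_{\theta\theta'}(x),\qquad
J(x)=\begin{cases}\vartheta_j&\text{if }\norm{\vartheta_j-\phi(x)}\le800B,\\ \phi(x)&\text{otherwise.}\end{cases}
\end{equation}
Let $\tilde P=\sum_\theta\Pr[J(X)=\theta]\,N_\theta$, where $X\sim P$.

\begin{lemma}\label{lem:assign}
With $\hh=\hh(P,Q)$ and $\eta$ as in Theorem~\ref{thm:list},
\[
W_z^z(P,\tilde P)\le O\big(\hh^{z/2}+B^z\hh/\eps+\eta\big)+\negl .
\]
\end{lemma}

\begin{proof}
Draw a component $I$ with probabilities $w_i$, then $X\sim N_{\theta_I}$, and then $j$ as above. We split $P$ into pieces on which $J$ is constant, and transport each piece to $N_J$. Pieces of mass zero are omitted.

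If $\nu\le2N_\theta$ and $0<a\le|\nu|$, then $\KL(\bar\nu\|N_\theta)\le\log(2/a)$. Theorem~\ref{thm:gauss}(ii) gives
\begin{equation}\label{eq:dom}
a\,W_z^z(\bar\nu,N_\theta)\le a\,(2\log(2/a))^{z/2}\le aB^z+\negl .
\end{equation}
For the last step, consider separately $a\ge2e^{-B^2/2}$ and $a<2e^{-B^2/2}$.

\underline{Step 1: accuracy of $\phi$.}
Let $\theta^\circ\in\cL$ be nearest to $\theta_I$. By \eqref{eq:tail}, with high probability $\max_{\theta'\in\cL}f_{\theta^\circ\theta'}(X)\le e_I+B$. The minimizer $\phi(X)$ then satisfies the same bound. By \eqref{eq:test} and the triangle inequality,
\begin{equation}\label{eq:phi}
\norm{\phi(X)-\theta_I}\le241(e_I+B).
\end{equation}

\underline{Step 2: the regular event.}
Let $A=\{x:|v(x)|\le\kappa\}$. On $A$ we have $1/2\le p/q\le2$, and $P(A^c)+Q(A^c)\le\hh/\kappa$. Define
\[
E_j=\{x\in A:\norm{\vartheta_j-\phi(x)}\le800B\},
\]
and let $\mathcal E$ be the event that $X\in E_j$ for the drawn index $j$.

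Consider fixed $i,j$ with $\norm{\theta_i-\vartheta_j}>240B$. By \eqref{eq:test}, at every point one of $f_{\theta_i\vartheta_j}$ and $f_{\vartheta_j\theta_i}$ exceeds $B$. So $\int\min\{p_i,q_j\}\le2e^{-B^2/2}$ by \eqref{eq:tail}. The probability of drawing this pair together with some $X\in A$ is
\[
\int_A\frac{w_ip_i\,\hat w_jq_j}{q}\le\int\min\{p_i,2q_j\}=\negl .
\]
Together with \eqref{eq:phi}, this shows that $X\in A$ and $e_I\le B$ imply $\mathcal E$, outside an event of negligible probability. Therefore
\begin{equation}\label{eq:gamma}
\gamma:=\Pr[\mathcal E^c]+Q(A^c)\le\hh/\kappa+\eta/B^z+\negl .
\end{equation}

\underline{Step 3: transport outside $\mathcal E$.}
For each $i$ and $\theta$, let $\nu$ be the law of $X$ restricted to the event $\mathcal E^c\cap\{I=i,J=\theta\}$. Then $\nu\le N_{\theta_i}$. By \eqref{eq:dom} and Lemma~\ref{lem:geometry},
\[
|\nu|\,W_z^z(\bar\nu,N_\theta)\le2|\nu|\,(B^z+\norm{\theta_i-\theta}^z)+\negl .
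\]
We always have $\norm{J-\phi(X)}\le800B$ and $\norm{J-\theta_I}\le3R$. By \eqref{eq:phi}, the total cost of these pieces is
\[
O\big(\E[\mathbf 1_{\mathcal E^c}(B+e_I)^z]\big)+\negl=O(B^z\gamma+\eta)+\negl .
\]

\underline{Step 4: transport on $\mathcal E$.}
The remaining pieces are the measures $\nu_j$ with densities $\hat w_jq_j\,(p/q)\,\mathbf 1_{E_j}$, and $\nu_j$ must be sent to $N_{\vartheta_j}$. We first fill in the region that $\nu_j$ omits. Let $\xi_j$ have density $\hat w_jq_j\mathbf 1_{E_j^c}$, and put $\nu_j'=\nu_j+\xi_j$. Then $\nu'_j$ has density $\hat w_jq_jg_j$, where $g_j=p/q$ on $E_j$ and $g_j=1$ elsewhere.

Since $g_j\ge1/2$, we have $\chi^2(\bar\nu_j'\|N_{\vartheta_j})\le4\int(g_j-1)^2q_j$. Also $|\nu_j|\le2\hat w_j$. By Theorem~\ref{thm:gauss}(ii),
\[
\sum_j|\nu_j|\,W_2^2(\bar\nu_j',N_{\vartheta_j})\le16\sum_j\hat w_j\int(g_j-1)^2q_j\le16\int_A\frac{(p-q)^2}q\le48\hh .
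\]
As $\sum_j|\nu_j|\le1$, Jensen's inequality gives $\sum_j|\nu_j|\,W_z^z(\bar\nu_j',N_{\vartheta_j})\le(48\hh)^{z/2}$.

Next, $\bar\nu_j'$ is a mixture of $\bar\nu_j$ and $\bar\xi_j$, in which $\bar\xi_j$ has weight $|\xi_j|/(|\nu_j|+|\xi_j|)$. Put $a_j=\min\{|\nu_j|,|\xi_j|\}$. Both $\nu_j$ and $\xi_j$ are at most $2N_{\vartheta_j}$, so convexity and \eqref{eq:dom} give
\[
|\nu_j|\,W_z^z(\bar\nu_j,\bar\nu_j')\le a_j\,W_z^z(\bar\nu_j,\bar\xi_j)\le4B^z|\xi_j|+\negl .
\]
Since $q\le2p$ on $A$, we have $\sum_j|\xi_j|\le Q(A^c)+2\Pr[\mathcal E^c]\le2\gamma$. By the triangle inequality, the pieces $\nu_j$ cost $O(\hh^{z/2}+B^z\gamma)+\negl$ in total. Adding the cost from Step 3 and using \eqref{eq:gamma} finishes the proof.
\end{proof}

\subsection{Privacy and Utility Analysis}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Given $\cL$ and $Q$, the assignments $J(x)$ of the third part take values in a known set of size $K=O(kL)$. Add Laplace noise to their histogram, divide by $n$, and take a nearest probability vector in $\ell_1$. Call the resulting mixture $P'$.

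\underline{Privacy.}
The initial noise is applied to each record separately. Each record is then used in only one of the three stages. Each stage is $(\eps,\delta)$-DP in its own records for every value of the earlier outputs. Hence the algorithm is $(\eps,\delta)$-DP.

\underline{Utility.}
The assignments are i.i.d., and their law is the weight vector of $\tilde P$. So the expected $\ell_1$ error of the estimated weights is $O(\sqrt{K/n}+K/(\eps n))$. Since $\Theta$ has diameter at most $3R$,
\[
\E\,W_z^z(\tilde P,P')\le\tilde O\Big(R^z\sqrt{k/n}+kR^z/(\eps n)\Big).
\]
Theorem~\ref{thm:list} and Lemmas~\ref{lem:select} and~\ref{lem:assign} show that, with high probability,
\[
W_z^z(P,\tilde P)\le\tilde O\Big((kd^2/n)^{z/2}+k(d^2+\Lambda)/(\eps n)\Big).
\]
Both $d^2$ and $R^z$ are at most $\Lambda$. Finally, $P\in\cH$, so the member $\hat P$ of $\cH$ nearest to $P'$ satisfies $W_z(P,\hat P)\le2W_z(P,P')$.
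\end{proof}

\section{Lower Bounds}

\begin{theorem}\label{thm:lower}
Let $d\ge C$, $2\le k\le2^{d/2}$, $R\ge\sqrt d$, $z\in[1,2]$, $\eps\in(0,1]$, and $0\le\delta\le c\eps/d$. For every $n$,
\[
\Risk\ge c\left(R^z\min\Big\{1,\sqrt{\frac kn}+\frac k{\eps n}\Big\}+\min\Big\{d,\frac{kd^2}n\Big\}^{z/2}+d^{z/2}\min\Big\{1,\frac{kd^{3/2}}{\eps n}\Big\}\right).
\]
If $\delta=0$, then also
\[
\Risk\ge c\left(R^z\min\Big\{1,\frac{kd}{\eps n}\Big\}+d^{z/2}\min\Big\{1,\frac{kd^2}{\eps n}\Big\}\right).
\]
Both bounds hold for the subclass of $\cG$ in which the means are pairwise at least $R/4$ apart.
\end{theorem}

If $\Risk\le\alpha\le c'd^{z/2}$ for a small enough constant $c'$, then every minimum above is attained by its second argument. Solving for $n$ here and in Theorem~\ref{thm:upper} gives Theorems~\ref{thm:main} and~\ref{thm:pure}.

\subsection{Reduction to One Component}

Put $d_0=\lfloor d/2\rfloor$ and write $\R^d=\R^{d-d_0}\times\R^{d_0}$. By a volume argument, a ball of radius $R/2$ in $\R^\ell$ contains $2^\ell$ points at pairwise distances at least $R/4$. Choose such points $u_1,\dots,u_k$ in the ball around the origin of $\R^{d-d_0}$. We call $\{u_i\}\times\R^{d_0}$ the $i$th \emph{slice}.

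Let $\cV$ be a compact family of Gaussians on $\R^{d_0}$ with means of norm at most $R/2$ and covariances at most $I$. For $0<\omega\le1/k$ and $\nu\in\cV^{k-1}$, define
\[
P_\nu=\omega\sum_{i<k}\delta_{u_i}\otimes\nu_i+\big(1-(k-1)\omega\big)\,\delta_{(u_k,0)}\in\cG .
\]
Let $\ww$ be the $W_1$ distance on $\R^{d_0}$ for the truncated metric $\min\{\norm{x-x'},R/4\}$.

\begin{lemma}\label{lem:sum}
Draw $\nu_1,\dots,\nu_{k-1}$ independently from a prior on $\cV$. Suppose that, for each $i$, every $(\eps,\delta)$-DP estimator $\hat\nu_i\in\cV$ based on $n$ samples from $P_\nu$ has $\E\,\ww(\hat\nu_i,\nu_i)\ge r$. Then $\Risk\ge ck\omega r^z$.
\end{lemma}

\begin{proof}
Replace the output of an algorithm by a nearest $P_{\hat\nu}$. This at most doubles the $W_z$ error. By Kantorovich duality, there are $1$-Lipschitz functions $f_i:\R^{d_0}\to[0,R/4]$ with $\E_{\nu_i}f_i-\E_{\hat\nu_i}f_i=\ww(\nu_i,\hat\nu_i)$. Put $f(u_i,x)=f_i(x)$ for $i<k$, and $f(u_k,x)=0$. This function is $1$-Lipschitz on the union of the slices.

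Let $w=(k-1)\omega$. Under any coupling $(X,Y)$ of $P_\nu$ and $P_{\hat\nu}$, the difference $f(X)-f(Y)$ is nonzero with probability at most $2w$. H\"older's inequality gives
\[
\omega\sum_{i<k}\ww(\nu_i,\hat\nu_i)=\E[f(X)-f(Y)]\le(2w)^{1-1/z}\,(\E\norm{X-Y}^z)^{1/z}.
\]
Hence $W_z^z(P_\nu,P_{\hat\nu})\ge\frac w2\big(\frac1{k-1}\sum_{i<k}\ww(\nu_i,\hat\nu_i)\big)^z$. Take expectations, and use Jensen's inequality and $w\ge k\omega/2$.
\end{proof}

\begin{lemma}\label{lem:frob}
If $0\preceq\Sigma,\Sigma'\preceq I$ are $d_0\times d_0$ matrices, then $\ww(\cN(0,\Sigma),\cN(0,\Sigma'))\ge c\norm{\Sigma-\Sigma'}_F$.
\end{lemma}

\begin{proof}
Let $t=\norm{\Sigma-\Sigma'}_F$. Then $t\le\sqrt d\le R$ and $t\le2\norm{\Sigma^{1/2}-\Sigma'^{1/2}}_F$. Consider any coupling $(X,Y)$. If $t\ge480$, Lemma~\ref{lem:geometry} shows that $\norm{X-Y}\ge t/120$ with probability at least $1/2$, which suffices. If $t<480$, use $\TV(\cN(x,I),\cN(y,I))\le\min\{1,\norm{x-y}\}$ and Theorem~\ref{thm:gauss}(v):
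\[
4\,\E\min\{\norm{X-Y},R/4\}\ge\E\min\{\norm{X-Y},1\}\ge\TV\big(\cN(0,\Sigma+I),\cN(0,\Sigma'+I)\big)\ge ct.\qedhere
\]
\end{proof}

\subsection{Fingerprinting a Covariance}

View the symmetric $d_0\times d_0$ matrices, with the Frobenius norm, as a Euclidean space of dimension $D_0=d_0(d_0+1)/2$. Define the $1$-Lipschitz cutoff
\[
\zeta(H)=\min\big\{1,(C_0\sqrt{d_0}-\norm H_{\rm op})_+\big\}.
\]
Here $C_0$ is an absolute constant such that $\zeta=1$ with probability at least $1/2$ under the standard Gaussian measure. Let the prior $\pi$ have density proportional to $\zeta(H)^2e^{-\norm H_F^2/2}$. This density is Lipschitz and is supported on $\norm H_F\le C_0d_0$. Writing $G$ for a standard Gaussian in this space,
\begin{equation}\label{eq:fisher}
\E_\pi\norm{\nabla\log\pi}^2\le2\,\E\norm{2\nabla\zeta(G)-\zeta(G)G}^2\le20D_0 .
\end{equation}
Let $\gamma_0=1/(4C_0\sqrt{d_0})$. For $0<\gamma\le\gamma_0$, put $\nu_i=\cN(0,I/2+\gamma H_i)$ with independent $H_i\sim\pi$, and let $\cV$ be the support of this prior. All these covariances lie between $I/4$ and $3I/4$.

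\begin{lemma}\label{lem:finger}
Let $\delta\le c\eps/d$. Suppose that $n\omega\gamma^2\le1$ or $n\omega\gamma\eps\le d$. Then every $(\eps,\delta)$-DP estimator $\hat\nu_i\in\cV$ has $\E\,\ww(\hat\nu_i,\nu_i)\ge c\gamma d$.
\end{lemma}

\begin{proof}
Write $H=H_i$ and $\Sigma=I/2+\gamma H$. Let $\hat H$ correspond to $\hat\nu_i$, and put $\Delta^2=\E\norm{\hat H-H}_F^2$. Let $s_a$ be the gradient in $H$ of the log-likelihood of record $a$. It is zero unless the record is some $(u_i,x)$, which has probability $\omega$. In that case
\[
s_a=\tfrac\gamma2\big(\Sigma^{-1}xx^\top\Sigma^{-1}-\Sigma^{-1}\big),
\]
and for each fixed symmetric $V$, the variable $\langle V,s_a\rangle$ has mean zero and variance $\frac{\gamma^2}2\norm{\Sigma^{-1/2}V\Sigma^{-1/2}}_F^2\le8\gamma^2\norm V_F^2$. Conditionally on $\nu$, we thus have
\begin{equation}\label{eq:score}
\E s_a=0,\quad \E\norm{s_a}^2\le8\omega\gamma^2D_0,\quad \E|\langle V,s_a\rangle|\le3\omega\gamma\norm V_F,\quad \E\norm{s_a}\le3\omega\gamma\sqrt{D_0}.
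\end{equation}
Fix the data, the coins of the estimator, and the other $H_j$, and integrate by parts in $H$. Averaging gives
\begin{equation}\label{eq:parts}
D_0=\E\langle\hat H-H,\nabla\log\pi(H)\rangle+\sum_{a=1}^n\E\langle\hat H-H,s_a\rangle .
\end{equation}
By \eqref{eq:fisher}, the first term is at most $\Delta\sqrt{20D_0}$.

Suppose $n\omega\gamma^2\le1$. The $s_a$ are conditionally independent and centered, so Cauchy--Schwarz bounds the sum in \eqref{eq:parts} by $\Delta\sqrt{8D_0}$. Hence $\Delta\ge cd$.

Suppose instead $n\omega\gamma\eps\le d$. Put $Z=\langle\hat H-H,s_a\rangle$. Define $Z'$ in the same way, with the same $s_a$, but run the estimator with record $a$ replaced by an independent sample. By \eqref{eq:score}, $\E Z'=0$ and $\E|Z'|\le3\omega\gamma\Delta$. Both $|Z|$ and $|Z'|$ are at most $2C_0d_0\norm{s_a}$. Condition on $\nu$ and on all the records, and integrate the privacy inequality over the level sets of the positive and negative parts of $Z$ and $Z'$. Since $e^\eps-1\le2\eps$, this gives
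\[
\E Z\le\E Z'+2\eps\,\E|Z'|+4\delta C_0d_0\,\E\norm{s_a}\le6\eps\omega\gamma\Delta+C\delta\omega\gamma d^2 .
\]
So the sum in \eqref{eq:parts} is at most $6d\Delta+C\delta d^3/\eps\le6d\Delta+D_0/2$. Again $\Delta\ge cd$.

In both cases, $\E\norm{\hat H-H}_F\ge\Delta^2/(2C_0d_0)\ge cd$. Lemma~\ref{lem:frob} completes the proof.
\end{proof}

\subsection{Packing under Pure Privacy}

\begin{lemma}\label{lem:pack}
Let $\delta=0$. Suppose $\cV$ is finite and has at least $e^t$ elements, where $t\ge1$, at pairwise $\ww$ distances at least $r$. Then $\Risk\ge cr^z\min\{1,kt/(\eps n)\}$.
\end{lemma}

\begin{proof}
Use the uniform prior and $\omega=\min\{1/k,t/(8\eps n)\}$. With probability at least $1/2$, slice $i$ contains at most $t/(4\eps)$ records. Condition on such a set of record indices and on all the other records. Then $\nu_i$ is still uniform. By group privacy, the probability of each output is at most $e^{t/4}$ times its probability when the records in slice $i$ are replaced by a fixed point. That modified dataset does not depend on $\nu_i$. So the conditional probability of $\hat\nu_i=\nu_i$ is at most $e^{t/4}e^{-t}\le1/2$. Thus $\E\,\ww(\hat\nu_i,\nu_i)\ge r/4$, and Lemma~\ref{lem:sum} applies.
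\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
It suffices to prove each term separately.

\underline{Weights.}
Distributions supported on the points $(u_i,0)$ belong to $\cG$, and any two of them satisfy $W_z^z\ge(R/4)^z\TV$. Projecting an estimate onto this family at most doubles its $W_z$ error. Acharya, Sun, and Zhang~\cite{ASZ} show that the minimax expected total variation error for a distribution on $k\ge2$ points, under $(\eps,\delta)$-DP, is at least $c\min\{1,\sqrt{k/n}+k/((\eps+\delta)n)\}$. Since $\delta\le\eps$, this gives the first term.

\underline{Covariances.}
Apply Lemmas~\ref{lem:sum} and~\ref{lem:finger}. The choice $\omega=1/k$ and $\gamma=\min\{\gamma_0,\sqrt{k/n}\}$ gives the second term. The choice $\gamma=\gamma_0$ and $\omega=\min\{1/k,d/(\gamma_0\eps n)\}$ gives the third.

\underline{Pure privacy.}
Apply Lemma~\ref{lem:pack} twice. First take $2^{d_0}$ point masses in the ball of radius $R/2$, at pairwise distances at least $R/4$. This gives $t\ge cd$ and $r=R/4$.

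Next take a maximal $c\sqrt{D_0}$-separated subset of the support of $\pi$. For small $c$, each ball of radius $c\sqrt{D_0}$ has standard Gaussian measure at most $e^{-D_0}$. The support has Gaussian measure at least $1/2$, so the subset has at least $e^{D_0}/2$ elements. By Lemma~\ref{lem:frob}, the corresponding Gaussians $\cN(0,I/2+\gamma_0H)$ give $t\ge cd^2$ and $r\ge c\sqrt d$.

In every construction the means lie in different slices, so they are at least $R/4$ apart.
\end{proof}

\end{document}
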